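# Coalescence and Solvability in Stochastic, Nonstationary, Infinite Horizon Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite horizon problem is well-posed if finitely many periods of data determine an optimal initial decision. Lortz proved that a discounted deterministic dynamic program, under finiteness, reachability and richness assumptions, is well-posed if and only if its optimal solutions coalesce. He asked for a general class of stochastic problems with the same property.

We give two answers for Markov decision processes. The first concerns discrete problems with finitely many potentially optimal paths of each length. Under a stochastic form of the richness assumption, well-posedness is equivalent to coalescence of state distributions, and neither discounting nor reachability is needed. The second allows arbitrary Borel state and decision spaces, with no compactness or continuity. If the influence of distant data fades and small perturbations of future costs are permitted, well-posedness is equivalent to a quantitative condition that we call uniform coalescence. In this generality, no condition on the optimal strategies alone can decide well-posedness.

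We also determine exactly when a bounded-salvage stopping rule terminates, and we correct the known solvability criterion for asset selling.

## 1 Introduction

### 1.1 Motivation

A planner with a nonstationary forecast can examine only a finite part of it. A *forecast horizon* is a period whose data, together with all earlier data, certify one initial decision as optimal whatever comes later. When initial decisions tie, there may be no such period.

For deterministic problems, Lortz [12, Theorem 5.2] identified the harmless ties. Under his three Type I Assumptions, a forecast horizon exists exactly when some initial decision can be continued optimally so as to join each optimal path. Chapter 7 of [12] poses the problem of extending this equivalence to a general class of stochastic problems, and suggests a deterministic reformulation. For asset selling, Chapter 6 of [12] carries out such a reformulation, with distributions as states. The following example shows that this alone is not enough.

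**Example 1.1.** An asset is for sale, the discount factor is $1/2$, and waiting is free. The first offer is uniform on $\{0,1,2\}$, the second is uniform on $\{1,3\}$, and later offers are uniform on $\{0,3\}$. From period 2 onward, the unsold asset is worth 2 before the offer arrives. Hence rejecting is worth 1 in every period, and the initial acceptance thresholds 1 and 2 tie.

Consider nonrandomized optimal strategies. Starting with threshold 1, the probability of still holding the asset after $n\ge2$ periods is $0$ or $2^{1-n}/3$. Starting with threshold 2, it is $0$ or $2^{2-n}/3$. Neither set ever contains the other.

Nevertheless, period 2 is a forecast horizon. Whatever the later offers in $\{0,\dots,3\}$ may be, rejecting the first offer is worth between $1$ and $9/8$. Threshold 2 is therefore always optimal.

The remedy is to let the joining strategy randomize. Infinite state spaces require a second change, because nearly optimal strategies must then be considered too.

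### 1.2 Literature Review

Bean and Smith [2] obtain forecast horizons for deterministic problems from uniqueness of the optimum. Bès and Sethi [5] develop the theory for discounted stochastic problems. Hopp [8] and Bean, Hopp and Duenyas [3] give stopping rules for nonhomogeneous Markov decision processes (MDPs), and Neustroev, de Weerdt and Verzijlbergh [14] allow unbounded rewards.

The closest work treats ties directly. Coalescence appears in [12], which credits the notion to R. L. Smith, and the deterministic theory was published by Lortz, Dolinskaya, Ghate and Smith [13]. Cheevaprawatdomrong, Schochetman, Smith and Garcia [6] give an algorithm that solves every well-posed instance in a class of MDPs with monotone structure. We know of no earlier coalescence criterion for general MDPs.

Our technical lemma is a duality between terminal costs and terminal distributions. Tan and Touzi [15] prove such a duality for controlled diffusions under regularity assumptions. Total variation duality can fail for general convex sets of measures [11]. We obtain it from Choquet's capacitability theorem, following a method used by Kellerer [10] and by Ambrosio, Di Marino and Savaré [1], and related to Mokobodzki's separation theorem for analytic sets of measures. We claim no novelty for that method.

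### 1.3 Overview of Approach

Section 2 gives the model and four assumptions, which are used in pairs. Section 3 contains the two main theorems.

- Theorem 3.2 extends [12, Theorem 5.2] to stochastic transitions. It keeps analogues of the finiteness and richness assumptions. It dispenses with discounting and reachability by testing the strategies that no finite amount of data rules out. With bounded discounted costs, these are just the optimal strategies.
- Theorem 3.4 removes finiteness. It covers Borel MDPs under the fading and openness assumptions of Section 2.2.

Section 4 gives a solution procedure, and Section 5 gives applications. The technical lemma is proved in Appendix A.

## 2 Model and Assumptions

### 2.1 Forecasts and Strategies

Let $S_n$ and $A_n$ be standard Borel spaces of states ending period $n$ and of decisions in period $n$, with $S_0=\{s_0\}$. A *forecast* specifies the following for each $n\ge1$:

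- a Borel set $\Gamma_n\subseteq S_{n-1}\times A_n$ of feasible pairs, containing the graph of a Borel map;
- a real Borel cost $c_n$ on $\Gamma_n$, bounded below, which includes any discounting;
- a Borel transition kernel $P_n$ from $\Gamma_n$ to $S_n$.

We fix a class $\mathcal P$ of forecasts and a member $p$. The members that agree with $p$ through period $n$ form $\mathcal P^n(p)$. We write $\mu(u)=\int u\,d\mu$ and
$$(T_nu)(s)=\inf_{x:\,(s,x)\in\Gamma_n}\big[c_n(s,x)+P_n(s,x)(u)\big].$$

Each $q\in\mathcal P$ comes with *tail functions* $v_n^q:S_n\to(-\infty,\infty]$. They are bounded below and lower semianalytic, meaning that their strict sublevel sets are analytic. With the operators of $q$, they satisfy
$$v^q_{n-1}=T_nv_n^q\quad(n\ge1),\qquad V^*(q):=v_0^q(s_0)<\infty. \tag{2.1}$$
A decision attaining the infimum in (2.1) is *conserving*. An *optimal initial decision* is a conserving decision in period 1. In discounted problems the tails are the optimal costs to go. In undiscounted problems they may be relative value functions.

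Strategies are Borel and may be randomized and history dependent. Nonrandomized strategies are called *pure*. Let $\Pi(a)$ be the set of strategies with initial decision $a$. For a strategy $\pi$, let $C_n(\pi)$ be the expected cost of the first $n$ periods, and let $\mu_n^\pi$ be the law of the state ending period $n$. These objects are the same for all forecasts in $\mathcal P^n(p)$.

For a universally measurable terminal cost $u$ on $S_n$, bounded below, put
$$J_n(\pi;u)=C_n(\pi)+\mu_n^\pi(u).$$
We say that $a$ is *optimal against $u$* if the infimum of $J_n(\cdot\,;u)$ over $\Pi(a)$ equals its infimum over all strategies.

We use the finite horizon dynamic programming theorem [4, Propositions 7.47, 7.48, 7.50 and Chapter 8]. If $u$ is lower semianalytic and bounded below, then so is $T_nu$, and
$$\inf_{\pi\in\Pi(a)}J_n(\pi;u)=c_1(s_0,a)+P_1(s_0,a)(T_2\cdots T_nu),\qquad \inf_\pi J_n(\pi;u)=T_1\cdots T_nu(s_0). \tag{2.2}$$
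Thus $a$ is optimal for $q\in\mathcal P^n(p)$ exactly when it is optimal against $v_n^q$.

A strategy $\sigma$ is *$n$-optimal for $q\in\mathcal P^n(p)$* if $J_n(\sigma;v_n^q)=V^*(q)$. By (2.1), $J_k(\sigma;v_k^q)$ is nondecreasing in $k\le n$, so $\sigma$ is then $k$-optimal for $q$ for all $k\le n$. We call $\sigma$:

- *optimal* if it is $n$-optimal for $p$ for all $n$;
- *potentially optimal through $n$* if it is $n$-optimal for some $q\in\mathcal P^n(p)$;
- *persistent* if it is potentially optimal through every $n$.

Finally, $d(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$ is the total variation distance. We write $u\approx_\varepsilon u'$ if $u+k\le u'\le u+k+\varepsilon$ for some real constant $k$. Each $T_n$ preserves this relation, because it is monotone and commutes with adding constants.

### 2.2 Assumptions

The first pair of assumptions is for discrete problems. Let $L_n(q)$ be the set of laws $\mu_n^\sigma$ of the strategies that are $n$-optimal for $q$.

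**Assumption 2.1 (Discreteness).** The spaces $S_n,A_n$ are countable, and the infima in (2.1) are attained. For each $n$, only finitely many $n$-period paths of decisions and states have positive probability under strategies that are potentially optimal through $n$.

**Assumption 2.2 (Exposure).** For infinitely many $n$, the following holds. If $q\in\mathcal P^n(p)$ and $\nu$ is an extreme point of $L_n(q)$, then $L_n(q')=\{\nu\}$ for some $q'\in\mathcal P^n(p)$.

With deterministic transitions, the finiteness in Assumption 2.1 is the third Type I Assumption of [12]. The extreme points of $L_n(q)$ are then the point masses at optimal states, so the first Type I Assumption implies Assumption 2.2.

The second pair is for general spaces.

**Assumption 2.3 (Fading).** For every $n\ge1$ and $\varepsilon>0$, there is $N\ge n$ such that $v_n^p\approx_\varepsilon v_n^q$ for all $q\in\mathcal P^N(p)$.

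**Assumption 2.4 (Openness).** For infinitely many $n$, there is $\lambda_n>0$ with the following property. For every Borel $g:S_n\to[0,\lambda_n]$, some $q\in\mathcal P^n(p)$ has $v_n^q=v_n^p+g$ up to an additive constant.

Fading holds for discounted costs with $|c_n|\le B\alpha^{n-1}$ throughout the class and $\alpha<1$, since the tails then tend to zero uniformly. It also holds without discounting if the tails have uniformly bounded oscillation and any two transition laws in the same period are within a fixed distance $\beta<1$. In that case each $T_n$ contracts the oscillation of differences by the factor $\beta$.

Openness holds if the class permits any sufficiently small state-dependent surcharge in period $n+1$. Some richness assumption is unavoidable, since $p$ is always well-posed in the class $\{p\}$ if it has an optimal initial decision.

## 3 Problem Solvability

### 3.1 Solvability Definitions

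**Definition 3.1.** Period $N$ is a *forecast horizon with decision $a$* if $a$ is an optimal initial decision for every $q\in\mathcal P^N(p)$. If such $N$ and $a$ exist, $p$ is *well-posed*.

**Definition 3.2.** A strategy $\sigma$ is *reachable from $a$ at period $n$* if some $\pi\in\Pi(a)$ has $\mu_n^\pi=\mu_n^\sigma$ and $C_n(\pi)\le C_n(\sigma)$. The forecast $p$ is *coalescent with source $a$* if each pure persistent strategy is reachable from $a$ at some period, which may depend on the strategy.

**Definition 3.3.** The forecast $p$ is *uniformly coalescent with source $a$* if there are $n\ge1$ and $\lambda>0$ such that every strategy $\sigma$ satisfies
$$\inf_{\pi\in\Pi(a)}\big[J_n(\pi;v_n^p)+\lambda\,d(\mu_n^\pi,\mu_n^\sigma)\big]\le J_n(\sigma;v_n^p). \tag{3.1}$$

The distance $d$ is the least probability that two coupled states differ. So (3.1) says that any strategy can be joined from $a$, with a failure probability at most proportional to the cost saved, up to an arbitrarily small error. This condition does not refer to the class $\mathcal P$.

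**Lemma 3.1.** *Optimal strategies are persistent. Under Assumption 2.3, persistent strategies are optimal.*

*Proof.* For the first claim, take $q=p$. For the second, let $\sigma$ be persistent, fix $n$ and $\varepsilon$, and take $N$ from Assumption 2.3. Then $\sigma$ is $N$-optimal, hence $n$-optimal, for some $q\in\mathcal P^N(p)$. Since $v_n^p\approx_\varepsilon v_n^q$, we get $J_n(\sigma;v_n^p)\le V^*(p)+\varepsilon$. Let $\varepsilon\to0$. ∎

### 3.2 Necessary and Sufficient Conditions for Discrete Problems

**Theorem 3.2.** *Suppose Assumption 2.1 holds.*

1. *If $p$ is coalescent with source $a$, then it has a forecast horizon with decision $a$.*
2. *Under Assumption 2.2, the converse holds.*

*In particular, under Assumptions 2.1 and 2.2, $p$ is well-posed if and only if it is coalescent.*

*Proof.* 1. Let $M_n$ be the set of $n$-period path laws of pure strategies that are potentially optimal through $n$. Such a law is determined by its support, because the probability of a supported path is a product of transition probabilities. Hence $M_n$ is finite. Restriction maps $M_{n+1}$ into $M_n$.

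Call a member of $M_n$ *unreached* if it is not reachable from $a$ at any period $k\le n$. Restrictions of unreached laws are unreached. Suppose every $M_n$ had an unreached member. König's lemma would give a consistent infinite sequence of them. This sequence prescribes one decision at each history of positive probability. Choosing feasible decisions elsewhere gives a pure persistent strategy that is never reachable from $a$, a contradiction.

So some $M_N$ has no unreached member. Let $q\in\mathcal P^N(p)$, and let $\sigma$ be a pure strategy whose first $N$ decisions are conserving for $q$. Its path law lies in $M_N$, so some $\pi\in\Pi(a)$ reaches it at a period $k\le N$. Then
$$J_k(\pi;v_k^q)\le J_k(\sigma;v_k^q)=V^*(q),$$
and $a$ is optimal for $q$.

2. Let $N$ be a forecast horizon with decision $a$, and take $n\ge N$ as in Assumption 2.2. A persistent strategy $\sigma$ is $n$-optimal for some $q\in\mathcal P^n(p)$.

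The path laws that are $n$-optimal for $q$ are probability vectors on a finite set of paths. They are defined by linear equations: the transition constraints and $J_n(\cdot\,;v_n^q)=V^*(q)$. Hence $L_n(q)$ is a polytope. Write $\mu_n^\sigma=\sum_i t_i\nu_i$ as a convex combination of its vertices, with $\nu_i=\mu_n^{\sigma_i}$ and each $\sigma_i$ being $n$-optimal for $q$.

Choose $q_i\in\mathcal P^n(p)$ with $L_n(q_i)=\{\nu_i\}$. Since $a$ is optimal for $q_i$, some $\pi_i\in\Pi(a)$ is $n$-optimal for $q_i$. Necessarily $\mu_n^{\pi_i}=\nu_i$. Comparing $\pi_i$ with $\sigma_i$ under $q_i$ gives $C_n(\pi_i)\le C_n(\sigma_i)$.

Let $\pi\in\Pi(a)$ follow $\pi_i$ with probability $t_i$. Then $\mu_n^\pi=\mu_n^\sigma$, and
$$C_n(\pi)\le\sum_it_iC_n(\sigma_i)=\sum_it_i\big[V^*(q)-\nu_i(v_n^q)\big]=C_n(\sigma).$$
Thus $\sigma$ is reachable from $a$ at period $n$. ∎

To compare this with [12, Theorem 5.2], let the transitions be deterministic. If a randomized strategy reaches a pure one, then so does one of the paths in its support. Reachability therefore has its usual meaning. The second Type I Assumption is used in [12] only in Lemma 5.1 there, to show that limits of optimal solutions are optimal. That conclusion makes persistent paths optimal, and Theorem 3.2 then gives the earlier equivalence.

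In general, "persistent" cannot be replaced by "optimal". Let two initial decisions cost 0 and 1 and lead to separate cost-free absorbing states. Suppose the class permits a single charge of 2 at either state in any later period. The optimum is unique, but there is no forecast horizon.

### 3.3 Necessary and Sufficient Conditions on General Spaces

A *gauge* on $S_n$ is a bounded Borel function $\rho:S_n\times S_n\to[0,\infty)$ that vanishes on the diagonal and satisfies the triangle inequality. It need not be symmetric. Let $W_\rho(\mu,\nu)$ be the infimum of $E\rho(s,t)$ over couplings with $s\sim\mu$ and $t\sim\nu$.

A bounded universally measurable $h$ is *$\rho$-admissible* if $h(s)-h(t)\le\rho(s,t)$ for all $s,t$. For bounded Borel $g$, the function
$$g^\rho(s)=\inf_t[\rho(s,t)+g(t)]$$
is lower semianalytic and $\rho$-admissible, and $g^\rho\le g$.

**Lemma 3.3.** *Let $\rho\le\lambda$ be a gauge on $S_n$, where $\lambda>0$. Let $u$ be lower semianalytic and bounded below. The following are equivalent for an initial decision $a$.*

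*(a) For every Borel $g:S_n\to[0,\lambda]$, $a$ is optimal against $u+g^\rho$.*

*(b) For every strategy $\sigma$,*
$$\inf_{\pi\in\Pi(a)}\big[J_n(\pi;u)+W_\rho(\mu_n^\pi,\mu_n^\sigma)\big]\le J_n(\sigma;u).$$

*(c) For every $\rho$-admissible $h$, $a$ is optimal against $u+h$.*

The proof is in Appendix A. We mostly use the *discrete gauge* $\rho=\lambda\mathbf 1\{s\ne t\}$. For this gauge, $W_\rho=\lambda d$, we have $g^\rho=g$ in (a), and the admissible functions are those of oscillation at most $\lambda$.

**Theorem 3.4.** *Let the state and decision spaces be arbitrary standard Borel spaces.*

1. *Under Assumption 2.3, if $p$ is uniformly coalescent with source $a$, then it has a forecast horizon with decision $a$.*
2. *Under Assumption 2.4, if $p$ has a forecast horizon with decision $a$, then it is uniformly coalescent with source $a$.*

*In particular, under Assumptions 2.3 and 2.4, $p$ is well-posed if and only if it is uniformly coalescent.*

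*Proof.* 1. Let (3.1) hold for $n$ and $\lambda$. Take $N$ from Assumption 2.3 with $\varepsilon=\lambda$. For $q\in\mathcal P^N(p)$, we can write $v_n^q=v_n^p+k+h$, with $k$ constant and $h$ universally measurable with values in $[0,\lambda]$. Here we set $h=0$ where the two tails are infinite. By (b)⇒(c) for the discrete gauge, $a$ is optimal against $v_n^q$. Hence it is optimal for $q$.

2. Let $N$ be the forecast horizon, and take $n\ge N$ and $\lambda_n$ from Assumption 2.4. Then $a$ is optimal against $v_n^p+g$ for every Borel $g:S_n\to[0,\lambda_n]$. By (a)⇒(b) for the discrete gauge, (3.1) holds with $\lambda=\lambda_n$. ∎

### 3.4 Comparing the Two Conditions

Call $p$ *finite* if all $S_n$ and $A_n$ are finite and its tails are real-valued.

**Proposition 3.5.** *For finite $p$ and an initial decision $a$, the following are equivalent.*

*(i) $p$ is uniformly coalescent with source $a$.*

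*(ii) There is one period at which every optimal strategy is reachable from $a$.*

*(iii) Each pure optimal strategy is reachable from $a$ at some period.*

*Proof.* Assume (i), and let $\sigma$ be optimal. By compactness, some $\pi$ attains the infimum in (3.1). Since $J_n(\pi;v_n^p)\ge V^*(p)=J_n(\sigma;v_n^p)$, the two strategies have the same state law and the same cost. This gives (ii), which implies (iii).

Assume (iii). Form an auxiliary class of all forecasts obtained from $p$ by choosing one $m\ge1$ and one $g:S_m\to[0,1/m]$, and adding $g(s)$ to $c_{m+1}(s,\cdot)$. The tails of such a forecast are those of $p$ after period $m$, equal $v_m^p+g$ at period $m$, and are given by (2.1) before that.

This class satisfies Assumptions 2.1 and 2.4. It also satisfies Assumption 2.3, because a member $q$ agreeing with $p$ through $N$ has $v_n^p\approx_{1/N}v_n^q$ for $n\le N$. By Lemma 3.1 and Theorem 3.2(1), $p$ has a forecast horizon with decision $a$ in this class. Theorem 3.4(2) gives (i). ∎

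With countably many states, the optimal strategies no longer determine solvability.

**Example 3.6.** There are two free initial decisions, $a$ and $b$. Decision $x\in\{a,b\}$ leads to state $(x,i)$ with probability $2^{-i}$, for $i\ge1$. In period 2 there are two choices:

- *Stay* is free and leads to state $0$.
- *Leave* costs $1/i$. It leads to state $x$ with probability $\theta_i$, and otherwise to state $0$.

The states $0,a,b$ are absorbing and cost-free. The class consists of all forecasts with these transitions and with $0\le c_n\le2^{2-n}$. Assumptions 2.3 and 2.4 hold. Whatever the $\theta_i$, the optimal strategies are those that stay, and all of them are in state $0$ after period 2. So $p$ is coalescent.

Suppose $\theta_i=1/i$. Every $\sigma$ has $J_2(\sigma;0)=\mu_2^\sigma(\{a,b\})$, which is the distance from $\mu_2^\sigma$ to the point mass at $0$. The strategy "$a$, then stay" verifies (3.1) with $\lambda=1$. So $p$ is well-posed.

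Suppose instead $\theta_i=1$. In an arbitrarily late period, charge a small $\eta>0$ at every state except $b$. Decision $a$ then has value $\eta$, whereas $b$ has value $\sum_i2^{-i}\min(\eta,1/i)<\eta$. The symmetric charge makes $a$ strictly better. So $p$ is not well-posed.

### 3.5 Coalescence Requires a Singular Period

For finite $p$, a *conserving rule* $\delta$ in period $k$ assigns to each state a distribution on its conserving decisions. Let $P_k^\delta$ be the resulting transition matrix, and write $P_1(a)$ for the row vector $P_1(s_0,a)$. Definition 3.2 lets the two strategies continue differently. The next result shows that some common continuation must also bring them together.

**Theorem 3.7.** *Let $p$ be finite and satisfy the conditions of Proposition 3.5 with source $a$. For every optimal initial decision $b$, there are $n\ge1$ and conserving rules $\delta_2,\dots,\delta_n$ such that*
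$$\big(P_1(b)-P_1(a)\big)P_2^{\delta_2}\cdots P_n^{\delta_n}=0. \tag{3.2}$$

*Proof.* Take $n$ from Proposition 3.5(ii). With $x$ ranging over the conserving decisions at $s$, define
$$F_kh(s)=\min_xP_k(s,x)(h),\qquad \tilde F_kh(s)=-\log\sum_xe^{-P_k(s,x)(h)}.$$
The second map is the standard smoothing of the first.

A strategy is $n$-optimal for $p$ exactly when its first $n$ decisions are almost surely conserving. So $P_1(b)F_2\cdots F_nh$ is the minimum of $\mu_n^\sigma(h)$ over $n$-optimal $\sigma\in\Pi(b)$, and likewise for $a$. Condition (ii) therefore gives
$$\big(P_1(b)-P_1(a)\big)F_2\cdots F_nh\ge0\quad\text{for all }h\in\mathbb R^{S_n}.$$

Both $F_k$ and $\tilde F_k$ are nonexpansive in the maximum norm, and they differ by at most $\log|A_k|$. Hence the smooth function
$$\varphi(h)=\big(P_1(b)-P_1(a)\big)\tilde F_2\cdots\tilde F_nh$$
is bounded below. For $\varepsilon>0$, the function $\varphi(h)+\varepsilon\sqrt{1+|h|^2}$ attains its minimum, and $|\nabla\varphi|\le\varepsilon$ there.

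The Jacobian of $\tilde F_k$ at $h$ is $P_k^\delta$, where $\delta(x|s)$ is proportional to $e^{-P_k(s,x)(h)}$. By the chain rule, every gradient of $\varphi$ has the form of the left side of (3.2). The conserving rules form a compact set, so letting $\varepsilon\to0$ proves (3.2). ∎

**Corollary 3.8.** *Let $p$ be finite, and let Assumptions 2.3 and 2.4 hold. Suppose $P_k^\delta$ has linearly independent rows for every $k\ge2$ and every conserving rule $\delta$. Then $p$ is well-posed if and only if all optimal initial decisions have the same transition law.*

*Proof.* If the laws agree, so do the first-period costs, and Proposition 3.5(ii) holds at period 1. Theorem 3.4(1) then applies. Conversely, if $p$ is well-posed, Theorems 3.4(2) and 3.7 give (3.2). Independence of the rows forces $P_1(b)=P_1(a)$. ∎

## 4 Solution Procedures

### 4.1 A Stopping Rule

Algorithm 5.1 of [12] needs the exact sets of potentially optimal states. The following procedure needs only known numbers $w_n\to0$ such that every tail $v_n^q$, $q\in\mathcal P$, is bounded with oscillation strictly less than $w_n$. For discounted costs in $[0,B\alpha^{n-1}]$, one may take $w_n=2B\alpha^n/(1-\alpha)$.

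**Algorithm 4.1.**

1. Set $n=1$.
2. If some initial decision $a$ satisfies
$$\inf_{\pi\in\Pi(a)}\big[C_n(\pi)+w_n\,d(\mu_n^\pi,\mu_n^\sigma)\big]\le C_n(\sigma)\quad\text{for all }\sigma,$$
then stop and return $a$ and $n$.
3. Otherwise, increase $n$ by one and return to step 2.

By Lemma 3.3, step 2 holds exactly when $a$ is optimal against all terminal costs of oscillation at most $w_n$. It is thus the dual form of a bounded-salvage test of the kind used in [3, 8]. Our contribution is the exact condition for termination.

For finite problems it suffices, by mixing, to test pure $\sigma$, and each test is a linear program. On general spaces, step 2 is a condition on $n$ periods of data, and we make no claim about computing it.

**Theorem 4.1.** *Suppose bounds $w_n$ as above are given. If Algorithm 4.1 stops, it returns a forecast horizon and a corresponding decision. It stops if and only if $p$ is uniformly coalescent. If Assumption 2.4 holds, or if $p$ is finite and Assumption 2.2 holds, it stops if and only if $p$ is well-posed.*

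*Proof.* Suppose it returns $a$ and $n$. Then $a$ is optimal against $v_n^q$ for every $q\in\mathcal P^n(p)$, so $n$ is a forecast horizon. Let $\lambda>0$ be $w_n$ minus the oscillation of $v_n^p$. Then $a$ is optimal against $v_n^p+g$ for all Borel $g:S_n\to[0,\lambda]$. Lemma 3.3 gives (3.1).

Conversely, let (3.1) hold at period $m$ with constant $\lambda$. Choose $n\ge m$ with $2w_n\le\lambda$. Every Borel $g:S_n\to[0,w_n]$ satisfies $v_n^p\approx_\lambda g$, so $v_m^p\approx_\lambda T_{m+1}\cdots T_ng$. By Lemma 3.3(c) at period $m$ and by (2.2), $a$ is optimal against $g$. By Lemma 3.3 at period $n$, step 2 succeeds.

For the last claim, it remains to show that well-posedness implies uniform coalescence. This follows from Theorem 3.4(2) in the first case, and from Theorem 3.2(2) and Proposition 3.5 in the second. ∎

### 4.2 Exact Forecast Horizons

When the possible tails are described by a gauge, each horizon can be tested exactly. None of Assumptions 2.1–2.4 is needed.

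**Corollary 4.2.** *Let $\rho$ be a gauge on $S_n$. Suppose every $v_n^q$, $q\in\mathcal P^n(p)$, is $\rho$-admissible, and every $g^\rho$ with $g$ bounded Borel is such a tail up to a constant. Then $n$ is a forecast horizon with decision $a$ if and only if*
$$\inf_{\pi\in\Pi(a)}\big[C_n(\pi)+W_\rho(\mu_n^\pi,\mu_n^\sigma)\big]\le C_n(\sigma)\quad\text{for all }\sigma.$$

*Proof.* Apply Lemma 3.3 with $u=0$. A forecast horizon gives (a), and (c) gives a forecast horizon. ∎

For example, take all forecasts on a fixed state space with costs in $[0,B\alpha^{n-1}]$. The corollary applies with the discrete gauge of height $B\alpha^n/(1-\alpha)$, because freezing the state after period $n$ realizes every Borel tail in that range. This includes forecasts on the boundary of the class.

## 5 Example Applications

### 5.1 Deterministic Problems with Arbitrary State Spaces

For an $n$-period path, let $J$ denote its cost plus $v_n^p$ at its final state.

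**Corollary 5.1.** *Let $p$ be deterministic, and let Assumptions 2.3 and 2.4 hold. Then $p$ is well-posed if and only if there are $a$, $n$ and $\varepsilon>0$ with the following property. For each $n$-period path with $J<V^*(p)+\varepsilon$, the infimal cost of reaching its final state with initial decision $a$ is at most the cost of that path.*

*Proof.* By Theorem 3.4, it suffices to show that the property is equivalent to uniform coalescence.

Assume (3.1) and put $\varepsilon=\lambda$. Take a path ending at $s$ with value $J_0<V^*(p)+\lambda$. Let $\eta>0$ satisfy $J_0+\eta<V^*(p)+\lambda$. By (3.1), some $\pi\in\Pi(a)$ has $E^\pi[J+\lambda\mathbf 1\{s_n\ne s\}]<J_0+\eta$. Some path starting with $a$ therefore satisfies the same inequality. Since every path has $J\ge V^*(p)$, this path ends at $s$. Let $\eta\to0$.

Conversely, the property implies that $a$ is optimal against $v_n^p$. Let $g:S_n\to[0,\varepsilon]$ be Borel. A path with $J<V^*(p)+\varepsilon$ can be matched from $a$ with the same final state and arbitrarily small extra cost. Every other path has
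$$J+g(s_n)\ge V^*(p)+\varepsilon\ge\inf_{\pi\in\Pi(a)}J_n(\pi;v_n^p+g).$$
So $a$ is optimal against $v_n^p+g$, and Lemma 3.3 gives (3.1). ∎

### 5.2 Asset Selling

We use the class of [12, Chapter 6]. Independent offers $X_n$ have arbitrary laws on $\{l,\dots,U\}$, where $0\le l<U$. The discount factor is $\alpha\in(0,1)$, and rejecting in period $n$ costs $\kappa_n\in[0,\alpha U]$. The optimal values $V_n$ and reservation values $r_n$ satisfy
$$V_n=E\max(X_n,r_n)\in[l,U],\qquad r_n=\alpha V_{n+1}-\kappa_n.$$

This is a finite problem with states "unsold" and "sold", in which the decisions are acceptance thresholds and the costs are negative rewards. A threshold is conserving if it almost surely accepts offers above $r_n$ and rejects offers below $r_n$. Every revenue-maximizing initial threshold counts as optimal.

**Theorem 5.2.** *An asset selling forecast is well-posed if and only if at least one of the following holds.*

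*(A) $\Pr(X_1=r_1)=0$.*

*(B) $\Pr(X_n\ge r_n)=1$ for some $n\ge2$.*

*Proof.* Assumption 2.3 holds because rewards are bounded and discounted. For sufficiency, it is therefore enough to check Proposition 3.5(iii).

Let $\beta_b$ be the probability of rejection under initial threshold $b$, and let $a$ maximize $\beta_b$ among the optimal thresholds. Take a pure optimal $\sigma$ starting with $b$. If $\beta_b=\beta_a$, as is always the case under (A), then $\sigma$ is reachable at period 1.

Otherwise, take $n$ from (B). Start with $a$ and use the thresholds of $\sigma$, except that in period $n$ every offer is accepted with probability $1-\beta_b/\beta_a$. All these decisions are conserving. The asset remains unsold after period $n$ with the same probability as under $\sigma$. Hence $\sigma$ is reachable.

For necessity, suppose (B) fails. Then $l<V_n<U$ for all $n\ge2$. Indeed, $V_n=l$ forces $r_n\le l$, while $V_n=U$ forces $X_n=U$ almost surely because $r_n<U$. Either would give (B).

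Any number in $[l,U]$ can be made the value of $V_{n+1}$, by setting $\kappa_{n+1}=\alpha U$ and choosing the mean of $X_{n+1}$. Since there are only two states, Assumption 2.4 follows.

Because (B) fails, each conserving rule after period 1 has matrix $\begin{pmatrix}\beta&1-\beta\\0&1\end{pmatrix}$ with $\beta>0$. By Corollary 3.8, well-posedness forces all optimal initial thresholds to have the same rejection probability. This is (A). ∎

Lemma 6.15 and Theorem 6.16 of [12] require, in the presence of an initial tie, that accepting every offer be *strictly* optimal in some period. Example 1.1 is well-posed but has no such period. That criterion must therefore be amended as above.

### 5.3 Equipment Replacement with Random Lifetimes

Stationary deterministic replacement problems are well-posed [12, Section 3.3.4]. This fails with random lifetimes.

Let a machine of type $j\in\{1,2\}$ last two periods with probability $\theta_j$ and one period otherwise, where $0<\theta_1<\theta_2\le1$. Let its price be $1+\alpha\theta_j$. Whenever a machine is needed, the cost to go in current money is $1/(1-\alpha)$, and both types are conserving.

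Take as states "machine needed" and "one period left". Every conserving rule has matrix $\begin{pmatrix}1-\theta&\theta\\1&0\end{pmatrix}$ with $\theta\ge\theta_1>0$, which is nonsingular. The two optimal initial decisions have different transition laws. By Corollary 3.8, this stationary problem is not well-posed in any class with bounded prices that permits small price changes in both directions in each period.

## 6 Conclusions

Coalescence characterizes solvability in stochastic problems once it is stated for state distributions and the joining strategy may randomize. Under discreteness and exposure, the equivalence holds without discounting or reachability. Under fading and openness, it holds on arbitrary Borel spaces in the quantitative form (3.1). Example 1.1 shows that randomization is needed, and Example 3.6 shows that nearly optimal strategies cannot be ignored on infinite spaces.

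## Appendix A: Proof of Lemma 3.3

We use two classical theorems.

**Choquet's theorem** [9, Definition 30.1 and Theorem 30.13]. Let $\gamma$ be a monotone $[0,\infty]$-valued function on the subsets of a Polish space. Suppose that it is continuous along increasing unions and finite on compact sets. Suppose also that a compact set $C$ with $\gamma(C)<t$ always has an open superset $G$ with $\gamma(G)<t$. Then $\gamma(K)=\sup\{\gamma(C):C\subseteq K\text{ compact}\}$ for every analytic $K$.

**Fan's minimax theorem** [7]. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If a real function $F$ on $X\times Y$ is affine in each variable and continuous in the first, then $\min_X\sup_YF=\sup_Y\min_XF$.

Let $\mathbf P(Z)$ denote the probability measures on $Z$, with the weak topology.

**Lemma A.1.** *Let $Z$ be compact metric, $\nu\in\mathbf P(Z)$, $\lambda>0$ and $r_0\in\mathbb R$. Let $K\subseteq\mathbf P(Z)\times\mathbb R$ be analytic and contain the barycenter of every probability measure on a compact subset of $K$. Suppose*
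$$\inf_{(\mu,r)\in K}[r+\mu(g)]\le r_0+\nu(g)\quad\text{for every Borel }g:Z\to[0,\lambda].$$
*Then $\inf_{(\mu,r)\in K}[r+\lambda d(\mu,\nu)]\le r_0$.*

*Proof.* For $E\subseteq\mathbf P(Z)\times\mathbb R$, define
$$I(E)=\sup_g\ \inf_{(\mu,r)\in E}[r+\mu(g)-\nu(g)],$$
where $g$ ranges over the Borel maps $Z\to[0,\lambda]$. We check that $\gamma=e^{-I}$ satisfies Choquet's hypotheses. It is monotone. Taking $g=0$ shows that it is finite on compact sets.

*Increasing unions.* Let $E_k\uparrow E$, and let $\beta<\inf_kI(E_k)$ be real. Choose $g_k$ with $r+\mu(g_k)-\nu(g_k)\ge\beta$ on $E_k$. By weak compactness in $L^2(\nu)$ and Mazur's lemma, there are finite convex combinations $\hat g_k$ of $\{g_j:j\ge k\}$ that converge $\nu$-almost everywhere. The same inequality holds for $\hat g_k$ on $E_k$.

Put $g=\limsup_k\hat g_k$ pointwise. Then $\nu(g)=\lim_k\nu(\hat g_k)$. The reverse Fatou lemma gives $\mu(g)\ge\limsup_k\mu(\hat g_k)$ for every $\mu$. Hence $I(E)\ge\beta$, and so $I(E)=\inf_kI(E_k)$.

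*Compact sets.* Let $C$ be compact, with $I(C)>\beta+2\eta$ for a real $\beta$ and some $\eta>0$. Choose $g$ with $r+\mu(g)-\nu(g)>\beta+2\eta$ on $C$. By the Vitali–Carathéodory theorem, there is a lower semicontinuous $g'$ with $g\le g'\le\lambda$ and $\nu(g')\le\nu(g)+\eta$. The set
$$G=\{(\mu,r):r+\mu(g')-\nu(g')>\beta+\eta\}$$
is open and contains $C$. Also $I(G)\ge\beta+\eta>\beta$.

By hypothesis, $I(K)\le r_0$. Given $\varepsilon>0$, Choquet's theorem supplies a compact $C\subseteq K$ with $I(C)<r_0+\varepsilon$. It is nonempty, since $I(\emptyset)=\infty$.

Apply Fan's theorem to
$$F(\theta,g)=\int_C[r+\mu(g)-\nu(g)]\,d\theta(\mu,r),$$
with $\theta\in\mathbf P(C)$ and $g:Z\to[0,\lambda]$ continuous. We obtain $\theta$ with $\sup_gF(\theta,g)\le I(C)$. Its barycenter $(\bar\mu,\bar r)$ lies in $K$. Continuous functions suffice to compute total variation on $Z$, so
$$\bar r+\lambda d(\bar\mu,\nu)=\sup_gF(\theta,g)<r_0+\varepsilon.\qquad∎$$

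*Proof of Lemma 3.3.* For admissible $h$ we have $\mu_n^\pi(h)\le\mu_n^\sigma(h)+W_\rho(\mu_n^\pi,\mu_n^\sigma)$, which gives (b)⇒(c). Since $g^\rho$ is admissible, (c)⇒(a).

Assume (a). Fix $\sigma$, and put $r_0=J_n(\sigma;u)$ and $\nu=\mu_n^\sigma$. We may suppose $r_0<\infty$. Regard $S_n$ as a Borel subset of a compact metric space $Z$. We proceed in four steps.

*1. Construction of $K$.* Let $\Omega$ be the space of paths $\omega=(x_1,s_1,\dots,x_n,s_n)$. By disintegration, a probability measure on $\Omega$ is the path law of a member of $\Pi(a)$ exactly when two conditions hold. First, $x_1=a$ and all decisions are feasible almost surely. Second, for each $k\le n$,
$$E\Big[\mathbf 1_B(x_1,s_1,\dots,x_k)\big(\mathbf 1_D(s_k)-P_k(s_{k-1},x_k)(D)\big)\Big]=0$$
for all $B$ and $D$ in fixed countable generating algebras.

Let $M$ be the set of probability measures on pairs $(\omega,t)\in\Omega\times S_n$ whose first marginal satisfies these conditions. They are countably many linear conditions, so $M$ is Borel and closed under measurable mixtures. Put
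$$f(\omega,t)=\sum_{k=1}^nc_k(s_{k-1},x_k)+u(s_n)+\rho(s_n,t),$$
with costs extended by zero to infeasible pairs. This function is lower semianalytic and bounded below. Hence $m\mapsto m(f)$ is lower semianalytic [4, Proposition 7.48], and
$$H=\{(m,r)\in M\times\mathbb R:m(f)\le r\}$$
is analytic. Let $m_t$ denote the law of $t$ under $m$. The image $K$ of $H$ under $(m,r)\mapsto(m_t,r)$ is analytic.

*2. Barycenters.* Let $\theta$ be a probability measure on a compact subset of $K$, with barycenter $(\bar\mu,\bar r)$. The Jankov–von Neumann theorem [9, Theorem 18.1] says that an analytic relation has a universally measurable selection. So we can choose, for $z=(\mu,r)\in K$, a preimage $(m_z,r)\in H$ in a universally measurable way.

The mixture $\bar m=\int m_z\,d\theta(z)$ lies in $M$ and has $t$-marginal $\bar\mu$. The function $f$ agrees with a Borel function outside a Borel $\bar m$-null set, and this set is $m_z$-null for $\theta$-almost every $z$. Therefore $\bar m(f)=\int m_z(f)\,d\theta\le\bar r$. Thus $(\bar\mu,\bar r)\in K$.

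*3. The hypothesis of Lemma A.1.* Let $g:Z\to[0,\lambda]$ be Borel, and form $g^\rho$ from its restriction to $S_n$. For $\varepsilon>0$, the same selection theorem gives a universally measurable map $s\mapsto t(s)\in S_n$ with $\rho(s,t(s))+g(t(s))\le g^\rho(s)+\varepsilon$; see [4, Proposition 7.50]. Append $t(s_n)$ to the path of any $\pi\in\Pi(a)$, and let $\varepsilon\to0$. This gives the first inequality in
$$\inf_K[r+\mu(g)]\le\inf_{\pi\in\Pi(a)}J_n(\pi;u+g^\rho)\le J_n(\sigma;u+g^\rho)\le r_0+\nu(g).$$
The second inequality is (a), and the third uses $g^\rho\le g$.

*4. Conclusion.* By Lemma A.1, for each $\varepsilon>0$ some $m\in M$ satisfies
$$m(f)+\lambda d(m_t,\nu)\le r_0+\varepsilon.$$
Let $\pi\in\Pi(a)$ generate its path marginal. Glue $m$ to a maximal coupling of $t$ with a variable $t'\sim\nu$, so that $\Pr(t\ne t')=d(m_t,\nu)$. Since $\rho(s_n,t')\le\rho(s_n,t)+\lambda\mathbf 1\{t\ne t'\}$,
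$$J_n(\pi;u)+W_\rho(\mu_n^\pi,\nu)\le m(f)+\lambda d(m_t,\nu)\le r_0+\varepsilon.$$
This proves (b). ∎
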